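# Estimating the factors in factor models via sparse PCA: Sharp penalty conditions and consistency at each date

Claude

*Autonomous unpublished manuscript*

## Abstract

Despois and Doz (2022) proved that the factors estimated by elastic net sparse PCA from $N$ series are consistent in mean square if the $\ell_1$ penalty $\kappa_1$ is $O(1/\sqrt N)$. They left consistency at a given date open. For approximate factor models with strong factors, we show that $\kappa_1=o(\sqrt N)$ suffices, whatever the ridge penalty $\kappa_2$ and the ratio of $N$ to the sample size $T$.

For $\kappa_1$ below a small multiple of $\sqrt N$, we obtain rates in terms of $\gamma=\kappa_1/\{\sqrt N(1+\min(\kappa_2,N))\}$. If the idiosyncratic matrix has norm $O_P(\sqrt T)$ and the elastic net step is uniformly strongly convex, the mean squared distance to the PCA factors is $O_P(\min\{\gamma,N\gamma^2\})$. When $N\le T/2$, Gaussian models attain this rate for every such sequence of penalties.

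We prove consistency at each date for short-memory linear processes with four moments, when $\kappa_2$ is bounded away from zero and $\gamma=O(1/N)$. Under strong convexity, symmetry and Gaussian-type concentration, we also bound the largest error over all dates. This bound is sharp for $N\le T/2$.

**JEL classification:** C32, C38, C55.
**Keywords:** factor model, sparse PCA, elastic net, rate of convergence, uniform consistency.

## 1 Introduction

Principal component analysis (PCA) builds each estimated factor from all the series in a panel, which makes the factors hard to name. Sparse PCA addresses this by setting many weights to zero. A larger penalty can remove more series, but then fewer series remain to average out the idiosyncratic noise. It is therefore useful to know how large the penalty can be, and what it costs.

Kristensen (2017) proved consistency of a sparse PCA factor estimator whose penalty vanishes at rate $1/T$. Despois and Doz (2022) studied the SPCA algorithm of Zou, Hastie, and Tibshirani (2006). They showed that if $\kappa_1=O(1/\sqrt N)$, the mean squared distance between the SPCA factors and an invertible transformation of the PCA factors is $O_P(1/N)$. As far as we know, this is the best available result for this estimator in approximate factor models.

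Other work concerns different models or estimators. Zhang, Yang, and Xue (2023) analyze a sample-splitting version of SPCA as an estimator of a sparse principal subspace, with independent Gaussian observations. Uematsu and Yamagata (2023) study a different penalized estimator when the true loadings are sparse. Pelger and Xiong (2022) keep only the largest PCA weights, and observe that the resulting loss of diversification generally prevents consistency. The same mechanism drives our lower bound. None of our upper bounds assumes sparse loadings.

This paper makes three contributions.

First, for strong factors, we extend mean-square consistency from $\kappa_1=O(1/\sqrt N)$ to $\kappa_1=o(\sqrt N)$. Our bound holds simultaneously for all penalties with $\kappa_1$ below a small multiple of $\sqrt N$, for all iterations of the algorithm and for all global minimizers. It therefore covers data-driven tuning.

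Second, we determine the worst-case rate as a function of both penalties in this range, with matching lower bounds for $N\le T/2$. The condition of Despois and Doz is the right one for the rate $1/N$ when $\kappa_2$ is bounded. A large ridge penalty gives the same rate with an $\ell_1$ penalty of order $N$ times larger.

Third, we answer their question about a given date for short-memory linear processes with four moments. The result covers their whole range of $\kappa_1$ and any ratio $N/T$, provided $\kappa_2$ is bounded away from zero. For symmetric data with Gaussian-type concentration and a strongly convex elastic net step, we also obtain a bound that is uniform over dates and allows $\kappa_1$ of order $\sqrt N$.

The proofs borrow three known ideas. The curvature of the PCA criterion is used as in Vu and Lei (2013). The Lipschitz dependence of a convex regularized regression on its design is exploited by Bellec and Zhang (2023), and by Bellec and Shen (2022) to study individual residuals with independent Gaussian regressors. Approximating a stationary series by a circular one is a classical device (Anderson, 1971).

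Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\sigma_{\min}$ for the smallest singular value. The orthogonal projection onto the column space of $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the number of factors and the constants in the assumptions. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2 Econometric framework

### 2.1 Dynamic factor model

The $T\times N$ data matrix is
$$X=F\Lambda'+e,$$
where $F$ is $T\times r$ with $r$ fixed, and $\Lambda$ is nonrandom with rows $\lambda_i'$. The rows of $X$, $F$ and $e$ are $X_t'$, $F_t'$ and $e_t'$. The $i$th column of $e$ is $e_{\cdot i}$.

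**Assumption 1.** (i) For some $c_0\in(0,1]$, the eigenvalues of $\Lambda'\Lambda/N$ and, w.p.a.1, those of $F'F/T$ lie in $[c_0,1/c_0]$. (ii) $\|e\|^2=o_P(NT)$.

This holds in the framework of Doz, Giannone, and Reichlin (2011), which Despois and Doz adopt. The condition on $\Lambda$ is their CR1–CR2. In that framework $\|E(e_te_t')\|$ is bounded and the entries of $e'e/T$ have variance $O(1/T)$ uniformly, so $\|e\|^2/T=O_P(1+N/\sqrt T)$.

### 2.2 Principal component analysis

Let $S=X'X/T$ have eigenvalues $d_1\ge\dots\ge d_N$ and orthonormal eigenvectors $p_1,\dots,p_N$. Set $P=(p_1,\dots,p_r)$, $D=\operatorname{diag}(d_1,\dots,d_r)$ and $Q=I-PP'$. The PCA factors are $\widehat F=XPD^{-1/2}$.

### 2.3 Sparse principal component analysis

SPCA minimizes
$$L(A,B)=\frac1T\|X-XBA'\|_F^2+\kappa_1\|B\|_1+\kappa_2\|B\|_F^2\quad\text{s.t. }A'A=I_r \tag{1}$$
over $N\times r$ matrices $A$ and $B$, where $\kappa_1,\kappa_2\ge0$.

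**Algorithm and estimators.** Starting from $A^{(1)}=P$, the algorithm lets $B^{(k)}$ minimize $L(A^{(k)},\cdot)$ and lets $A^{(k+1)}$ minimize $L(\cdot,B^{(k)})$. We call $(A,B)$ an *SPCA solution* if it is an iterate $(A^{(k)},B^{(k)})$, a limit point of the iterates, or a global minimizer of (1). The estimated factors and their coefficients in a regression on the true factors are
$$\widetilde F=XB\,\{\operatorname{diag}(B'SB)\}^{-1/2},\qquad H=\widetilde F'F(F'F)^{-1}.$$

**Range of the hyperparameters.** Define
$$\alpha=\frac{\kappa_1}{\sqrt N},\qquad \bar\kappa=\min(\kappa_2,N),\qquad \gamma=\frac{\alpha}{1+\bar\kappa}.$$
We consider $\kappa_1\le\alpha_0\sqrt N$ for a small constant $\alpha_0$. Up to this constant, this is the entire useful range. Indeed, if $S_{ii}=1$ for all $i$, then $|(Sa)_i|\le\sqrt{d_1}\le\sqrt N$ for every unit vector $a$. So $\kappa_1>2\sqrt N$ forces $B=0$.

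Some results require the elastic net step to be uniformly strongly convex.

**Assumption 2.** For some $c_1>0$, $d_N+\kappa_2\ge c_1$ w.p.a.1.

This is automatic if $\kappa_2$ is bounded away from zero. It also follows from the bound on $S^{-1}$ that Despois and Doz use in their proof.

## 3 Consistency of the estimated factors

Except in Theorem 1(a), the penalties are nonrandom sequences.

### 3.1 Mean-square rate

**Theorem 1.** *Under Assumption 1, there exist $\alpha_0\in(0,1]$ and $C<\infty$, depending only on $c_0$ and $r$, with the following properties.*

*(a) W.p.a.1, simultaneously for all $\kappa_1\le\alpha_0\sqrt N$, all $\kappa_2\ge0$ and all SPCA solutions, $\widetilde F$ is well defined and there is a matrix $M$ such that $M$, $M^{-1}$, $H$ and $H^{-1}$ have norm at most $C$ and*
$$\frac1T\sum_{t=1}^T\|\widetilde F_t-M\widehat F_t\|^2\le C\,\frac{d_{r+1}}{d_{r+1}+\bar\kappa}\,\min\left\{\frac{\kappa_1}{\sqrt N},\ \frac{\kappa_1^2}{d_N+\bar\kappa}\right\}. \tag{2}$$
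*The first ratio is read as $1$ if $\kappa_2=0$, and the last as $+\infty$ if its denominator is zero.*

*(b) If moreover Assumption 2 holds, $\|e\|^2=O_P(T)$ and $\kappa_1\le\alpha_0\sqrt N$, then*
$$\frac1T\sum_{t=1}^T\|\widetilde F_t-M\widehat F_t\|^2=O_P\big(\min\{\gamma,N\gamma^2\}\big),\qquad \frac1T\sum_{t=1}^T\|\widetilde F_t-HF_t\|^2=O_P\Big(\gamma+\frac1N\Big).$$

*Proof.* See Appendix A. □

The right side of (2) is at most $C\kappa_1/\sqrt N$. Taking $\kappa_1=O(1/\sqrt N)$ recovers the theorem of Despois and Doz, and any $\kappa_1=o(\sqrt N)$ gives consistency. They tune the penalties over a fixed grid in $[0,1]^2$. Part (a) bounds the error by $O_P(1/\sqrt N)$ however the grid point is selected.

The condition on $e$ in (b) is the usual bound $\|e\|^2=O_P(N+T)$ with $N=O(T)$. The following cases illustrate (b).

| $\kappa_1$ | $\kappa_2$ | Mean squared distance to PCA |
|---|---|---|
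| $1/\sqrt N$ | $1$ | $1/N$ |
| $1$ | $1$ | $1/\sqrt N$ |
| $1$ | $\sqrt N$ | $1/N$ |
| $1$ | $N$ | $1/N^2$ |
| $\alpha_0\sqrt N$ | $N$ | $1/N$ |

In the last case, the rate $1/N$ comes with exact zeros.

**Corollary 1.** *Suppose that Assumption 1 holds, $\|e\|^2=O_P(T)$ and $\max_i\|F'e_{\cdot i}\|=o_P(T)$. Let $\kappa_1=\alpha\sqrt N$ with $\alpha\in(0,\alpha_0]$ fixed, and let $\kappa_2\ge N$. Then both errors in Theorem 1(b) are $O_P(1/N)$. Moreover, w.p.a.1, the $i$th row of $B$ is zero for every $i$ with $\lambda_i=0$.*

*Proof.* See Appendix A. □

### 3.2 Lower bounds

**Theorem 2.** *Fix $r$. There exist $\alpha_0,c>0$ with the following property. For $N\le T/2$ and any sequences $0<\kappa_1\le\alpha_0\sqrt N$ and $\kappa_2\ge0$, there is a sequence of Gaussian exact factor models, with serially independent observations of unit variance, that satisfies the conditions of Theorem 1(b) and in which, w.p.a.1, every SPCA solution obeys*
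$$\inf_{M_0}\frac1T\sum_t\|\widetilde F_t-M_0\widehat F_t\|^2\ge c\min\{\gamma,N\gamma^2\},\qquad \inf_{H_0}\frac1T\sum_t\|\widetilde F_t-H_0F_t\|^2\ge c\Big(\gamma+\frac1N\Big).$$
*If the solution is chosen as a measurable function of $S$, then also, w.p.a.1,*
$$\inf_{H_0}\max_{t\le T}\|\widetilde F_t-H_0F_t\|^2\ge c\Big(\gamma+\frac1N\Big)\log T.$$
*The infima are over all $r\times r$ matrices.*

*Proof.* See Appendix B. □

Consider the models of Theorem 1(b) with $N\le T/2$ and $\kappa_1\le\alpha_0\sqrt N$. Consistency holds throughout this class if and only if $\gamma\to0$. The rate $1/N$ holds throughout it if and only if $\kappa_1=O((1+\bar\kappa)/\sqrt N)$. These are worst-case statements, and particular loadings may give smaller errors.

### 3.3 Consistency at each date

Let $Z=(F,e)$, with rows $Z_t'$.

**Assumption 3.** $Z_t=\sum_{l\ge0}\Psi_l\varepsilon_{t-l}$ with $\sum_l(1+l)\|\Psi_l\|=O(1)$. The vectors $\varepsilon_t$ are i.i.d. with dimension $O(N)$, mean zero and identity covariance. Their coordinates have uniformly bounded fourth moments.

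**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $\kappa_2$ is bounded away from zero, $\kappa_1\le\alpha_0\sqrt N$ and $\gamma=O(1/N)$. Then, for any SPCA solution and any nonrandom sequence of dates $t\in\{1,\dots,T\}$,*
$$\widetilde F_t-HF_t=o_P(1).$$

*Proof.* See Appendix C. □

This includes $\kappa_1=O(1/\sqrt N)$ and the date $t=T$ used in forecasting. A different assumption allows larger penalties and gives a uniform rate.

**Assumption 4.** $Z$ and $-Z$ have the same law. There is a constant $\sigma$ such that every real function $f$ that is $1$-Lipschitz for $\|\cdot\|_F$ satisfies $\Pr(|f(Z)-Ef(Z)|>x)\le2\exp(-x^2/2\sigma^2)$ for all $x>0$.

By Gaussian concentration, this holds for every centered stationary Gaussian process with $\sum_h\|E(Z_tZ_{t-h}')\|=O(1)$. Serial and cross-sectional dependence are both allowed.

**Theorem 4.** *Under Assumptions 1, 2 and 4, if $\kappa_1\le\alpha_0\sqrt N$, then for any SPCA solution,*
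$$\max_{t\le T}\|\widetilde F_t-HF_t\|^2=O_P\left(\Big(1+\frac NT\Big)\Big(\gamma+\frac1N\Big)\log T\right).$$

*Proof.* See Appendix C. □

By Theorem 2, this rate cannot be improved when $N\le T/2$, including its logarithm.

## 4 Conclusions

With strong factors, SPCA remains consistent under $\ell_1$ penalties that diverge at any rate slower than $\sqrt N$. In the setting of Theorems 1(b) and 2, its worst-case cost depends on the two penalties only through $\gamma$. The ridge penalty thus preserves the diversification that the lasso penalty can destroy. Under the additional conditions of Section 3.3, the estimated factors are also consistent date by date. Theorems 1(a), 3 and 4 allow $N$ to be much larger than $T$, but we do not claim that the rates are sharp in that case.

## A Proof of Theorem 1

### Preliminary results and notations

Let $W=S/N$, with eigenvalues $\mu_i=d_i/N$, and let $m=c_0^2/2$. The singular values of $X$ and $F\Lambda'$ differ by at most $\|e\|$. Hence $d_{r+1}\le\|e\|^2/T$, and the event
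$$\mathcal E=\{m\le\mu_r\le\mu_1\le1/m,\ \ \mu_{r+1}\le m^2/4\}$$
holds w.p.a.1. Set
$$\tau=\frac N{N+\kappa_2},\qquad K=\tau W+(1-\tau)I,\qquad \nu=\frac{1+\bar\kappa}N,\qquad B=\tau\Theta.$$
Then $1-\tau\le\nu$ and $\alpha=N\nu\gamma$. Replacing $B$ by $\Theta$ leaves $\widetilde F$ unchanged.

Let $g(\mu)=\mu/(\tau\mu+1-\tau)$, with $g\equiv1$ if $\tau=1$. This function is nondecreasing, and $g(\mu)$ lies between $1$ and $\mu$. Put $g_i=g(\mu_i)$ and $R=g(W)$. The matrices $W,K,R,Q$ commute, and
$$W=KR,\qquad WQ\preceq g_{r+1}K. \tag{A1}$$
If $\mu_1\le1/m$, then also $\|R\|\le1/m$ and $W\preceq K/m$.

For $0\le d\le N$ we have $\tau(d+\kappa_2)\ge(d+\bar\kappa)/2$. Indeed $\tau\ge1/2$ when $\kappa_2\le N$, and the left side is nondecreasing in $\kappa_2$. So on $\mathcal E$,
$$g_{r+1}\le\frac{2d_{r+1}}{d_{r+1}+\bar\kappa},\qquad \sigma_{\min}(K)\ge\frac{d_N+\bar\kappa}{2N}. \tag{A2}$$

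Expanding (1) and writing $U=\Theta-RA$ gives
$$\frac{L(A,B)-\operatorname{tr}S}{N\tau}=-\operatorname{tr}(A'WRA)+\operatorname{tr}(U'KU)+\frac{\alpha}{\sqrt N}\|\Theta\|_1. \tag{A3}$$
For every SPCA solution, $B$ minimizes $L(A,\cdot)$ and $L(A,B)\le\min L(P,\cdot)$. For limit points, both facts follow by continuity. Thus each column $\theta$ of $\Theta$ minimizes
$$\theta'K\theta-2a'W\theta+\alpha\|\theta\|_1/\sqrt N, \tag{A4}$$
where $a$ is the corresponding column of $A$.

**Proposition 1.** *Suppose $\mu_1\le1/m$ and $\|a\|\le1$. Let $\theta$ minimize (A4), and put $u=\theta-Ra$ and $v=a-\tau\theta$.*

*(i) $u'Ku\le\min\{\alpha/m,\ \alpha^2/\sigma_{\min}(K)\}$ and $v'Kv\lesssim\nu+\alpha$.*

*(ii) Let $\theta_*$ and $u_*$ correspond to another vector $a_*$, and let $h=\theta-\theta_*$. Then*
$$h'Kh\lesssim(a-a_*)'W(a-a_*),\qquad (u-u_*)'K(u-u_*)\lesssim\alpha\|a-a_*\|.$$

*(iii) Let $\theta_*$ and $K_*$ correspond to the same $a$ and another data matrix $X_*$. With $h=\theta-\theta_*$ and $\Delta=X-X_*$,*
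$$NT\,h'K_*h\le(X_*h)'\Delta v+(\Delta h)'Xv.$$

*Proof.* The first-order condition is
$$K\theta-Wa=Ku=-\frac{\alpha}{2\sqrt N}z, \tag{A5}$$
where $|z_i|\le1$, and $z_i=\operatorname{sign}(\theta_i)$ if $\theta_i\ne0$. Hence $\|z\|\le\sqrt N$ and $z'\theta\ge0$. For two such pairs, $(z-z_*)'(\theta-\theta_*)\ge0$.

(i) Multiplying (A5) by $u=\theta-Ra$ gives $u'Ku\le\frac\alpha2\min(\|Ra\|,\|u\|)$, which implies the first bound. Next, $v=(I-\tau R)a-\tau u$, with $K(I-\tau R)=(1-\tau)I$ and $0\preceq I-\tau R\preceq I$. So $v'Kv\le2(1-\tau)+2u'Ku$.

(ii) Subtract the two conditions (A5). Multiplying by $h$ gives $h'Kh\le h'W(a-a_*)$. The first claim follows from the Cauchy–Schwarz inequality and $W\preceq K/m$. Multiplying instead by $u-u_*=h-R(a-a_*)$ gives $(u-u_*)'K(u-u_*)\le\alpha\|R(a-a_*)\|$.

(iii) Subtract the two conditions and multiply by $h$. Since $K-K_*=\tau(W-W_*)$, we get $h'K_*h\le h'(W-W_*)v$. Finally, $NT(W-W_*)=X_*'\Delta+\Delta'X$. □

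The next result shows that errors do not accumulate over the iterations. Let
$$\omega=g_{r+1}\min\{\alpha,\ \alpha^2/\sigma_{\min}(K)\}.$$

**Proposition 2.** *If $\alpha_0$ is small enough, then on $\mathcal E$ every SPCA solution with $\alpha\le\alpha_0$ satisfies:*

*(i) $\sigma_{\min}(P'\Theta)\ge m/2$ and $\|W^{1/2}\Theta\|\lesssim1$, so that $1\lesssim\theta_j'W\theta_j\lesssim1$ for each column $\theta_j$;*

*(ii) $\|W^{1/2}Q\Theta\|_F^2\lesssim\omega$ and $\|W^{1/2}QA\|_F^2\lesssim\mu_{r+1}^2\omega$;*

*(iii) $\|\Pi_\Lambda^\perp A\|\lesssim\|e\|/\sqrt{NT}$.*

*Proof.* (i) Comparing (A3) at the solution with its value at $(A,\Theta)=(P,RP)$ gives
$$\operatorname{tr}(A'WRA)\ge\sum_{i\le r}\mu_ig_i-r\alpha/m.$$
The numbers $\pi_i=\|A'p_i\|^2$ lie in $[0,1]$ and satisfy $\sum_{i\le r}(1-\pi_i)=\sum_{i>r}\pi_i=\|QA\|_F^2$. Therefore
$$\operatorname{tr}(A'WRA)=\sum_i\mu_ig_i\pi_i\le\sum_{i\le r}\mu_ig_i-(\mu_rg_r-\mu_{r+1}g_{r+1})\|QA\|_F^2.$$
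The term in parentheses is at least $g_r(\mu_r-\mu_{r+1})\ge m^2/2$. Hence $\|QA\|_F^2\le2r\alpha/m^3$.

Now $P'\Theta=\operatorname{diag}(g_1,\dots,g_r)P'A+P'U$. Since $K\succeq mPP'$, Proposition 1(i) gives $\|P'U\|_F^2\le r\alpha/m^2$. Thus, for small $\alpha_0$,
$$\sigma_{\min}(P'\Theta)\ge m\sqrt{1-2r\alpha/m^3}-\sqrt{r\alpha}/m\ge m/2.$$
Also $\|W^{1/2}\Theta\|\le\|W^{1/2}R\|+\|W^{1/2}U\|\lesssim1$.

(ii) By (i), $\sigma_{\min}(W\Theta)\ge m^2/2$. Minimizing $L(\cdot,B)$ means maximizing $\operatorname{tr}(A'W\Theta)$, so the unique minimizer is the polar factor
$$A^+=W\Theta(\Theta'W^2\Theta)^{-1/2}. \tag{A6}$$
Write $x=\|W^{1/2}QA\|_F$, $y=\|W^{1/2}Q\Theta\|_F$ and $x^+=\|W^{1/2}QA^+\|_F$. We have $\Theta=RA+U$ and $g_{r+1}\le1$. So (A1), Proposition 1(i) and (A6) give
$$y\le x+\sqrt{r\omega/m},\qquad x^+\le(2\mu_{r+1}/m^2)\,y\le y/2.$$
The first iterate has $x=0$. By induction, every iterate has $y\le2\sqrt{r\omega/m}$, and the bound on $x$ follows. Both bounds pass to limit points. A global minimizer has $A=A^+$, so $x\le y/2$ and the same bounds hold.

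(iii) Both $P$ and the matrices (A6) have the form $W^{1/2}Y$ with $\|Y\|\lesssim1$. Moreover,
$$\|\Pi_\Lambda^\perp W^{1/2}\|=\|X\Pi_\Lambda^\perp\|/\sqrt{NT}\le\|e\|/\sqrt{NT}.$$
The resulting bound again passes to limit points. □

### Proof of Theorem 1

Work on $\mathcal E$. Let $V=\operatorname{diag}(\Theta'W\Theta)$ and $M=V^{-1/2}\Theta'P(D/N)^{1/2}$. By Proposition 2(i), $M$ and $M^{-1}$ are bounded. Furthermore,
$$\widetilde F-\widehat FM'=XQ\Theta V^{-1/2}/\sqrt N. \tag{A7}$$
The left side of (2) therefore equals $\|W^{1/2}Q\Theta V^{-1/2}\|_F^2\lesssim\omega$. Now (A2) gives (2).

Since $\Pi_F^\perp\widehat F=\Pi_F^\perp ePD^{-1/2}$, we also have
$$\frac1T\|\widetilde F-FH'\|_F^2=\frac1T\|\Pi_F^\perp\widetilde F\|_F^2\lesssim\omega+\frac{\|e\|^2}{NT}. \tag{A8}$$
The columns of (A7) are orthogonal to those of $\widehat F$, so $\widetilde F'\widetilde F/T\succeq MM'$. Also $\omega\le\alpha_0$. After reducing $\alpha_0$ if necessary, (A8) shows that the singular values of $FH'/\sqrt T$ are bounded above and away from zero w.p.a.1, uniformly over the penalties and solutions. Hence $H$ and $H^{-1}$ are bounded. This proves (a).

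Under the conditions of (b), $d_{r+1}=O_P(1)$. Both $d_{r+1}/(d_{r+1}+\bar\kappa)$ and $1/(d_N+\bar\kappa)$ are then $O_P(1/(1+\bar\kappa))$. So $\omega=O_P(\min\{\gamma,N\gamma^2\})$, and (b) follows from (A7) and (A8). □

### Proof of Corollary 1

Assumption 2 holds and $\gamma\le1/N$, which gives the rates. Since $K\succeq I/2$, Proposition 1(i) gives $\|v\|\lesssim1$ for each column. Condition (A5) reads
$$Wv=(1-\tau)\theta+\alpha z/(2\sqrt N).$$
Thus $\theta_i\ne0$ implies $\sqrt N|(Wv)_i|\ge\alpha/2$. But uniformly over $i$ with $\lambda_i=0$,
$$\sqrt N|(Wv)_i|=\frac{|e_{\cdot i}'(F\Lambda'v+ev)|}{T\sqrt N}\lesssim\frac{\|F'e_{\cdot i}\|}T+\frac{\|e\|^2}{T\sqrt N}=o_P(1).\qquad\square$$

## B Proof of Theorem 2

**The model.** Let $\rho=\min\{\gamma,N\gamma^2\}$ and $s=\lceil\min(1/\gamma,\beta N)\rceil$, where $\beta\le1/(4r+4)$ is fixed in Step 3. Split the series into $r$ blocks of size at least $\lfloor N/r\rfloor$, and let $\iota_l$ be the $l$th coordinate vector of $\mathbb R^r$. In block $l$, give $s$ *leaders* the loading $\frac45\iota_l$, and give the other series the loading $\frac15\iota_l$. Let $F_t\sim\mathcal N(0,I_r)$ and $e_{it}\sim\mathcal N(0,1-\|\lambda_i\|^2)$, all independent. Assumption 1(i) holds with $c_0=1/(50r)$, and we take the corresponding $\alpha_0$.

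**Step 1: properties of the sample.** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Since $N\le T/2$, it follows that w.p.a.1
$$\|e\|^2\lesssim T,\qquad \sigma_{\min}(\Pi_F^\perp e)^2\gtrsim T.$$
Using $S\succeq e'\Pi_F^\perp e/T$, we get $1\lesssim d_N\le d_{r+1}\lesssim1$. The conditions of Theorem 1(b) therefore hold, and $\omega\lesssim\rho$. Also, the $i$th row of $P$ has squared norm at most $S_{ii}/d_r\le C_1/N$, for some $C_1\ge1$. None of these constants depends on $\beta$.

Let $\widehat\Lambda=X'\Pi_{\widehat F}F/T$. Its columns lie in the span of $P$. We have $\|\Pi_{\widehat F}^\perp F\Lambda'\|\le\|\Pi_{\widehat F}^\perp X\|+\|e\|\le2\|e\|$, so $\|\Pi_{\widehat F}^\perp F\|\lesssim\sqrt{T/N}$. Consequently, uniformly in $i$,
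$$\widehat\lambda_i=(F'F/T)\lambda_i+F'e_{\cdot i}/T+O_P(N^{-1/2})=\lambda_i+o_P(1),$$
because $\max_i\|F'e_{\cdot i}\|=O_P(\sqrt{T\log N})$. W.p.a.1, therefore, $\max_i\|\widehat\lambda_i-\lambda_i\|_1\le1/20$. On this event, for every $\xi\in\mathbb R^r$:

- $|\widehat\lambda_i'\xi|\ge\frac34\|\xi\|_\infty$ for the $s$ leaders of a block $l$ with $|\xi_l|=\|\xi\|_\infty$;
- $|\widehat\lambda_i'\xi|\le\frac14\|\xi\|_\infty$ for every series that is not a leader.

In particular, $\widehat\Lambda$ has rank $r$ and the same column space as $P$. We work on the intersection of these events with $\mathcal E$.

**Step 2: a small error forces a small support.** Let $\theta$ be a column of $\Theta$, with $a$ and $z$ as in (A5). Suppose that $\|Q\theta\|^2\le\epsilon N\rho$ for a constant $\epsilon>0$.

We have $\|KQ\|\lesssim\nu$, and Proposition 2(ii) gives $\|WQa\|\lesssim N^{-3/2}\sqrt\rho$. Apply $Q$ to (A5) and use $\alpha=N\nu\gamma$ and $N\nu\ge1$. This yields
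$$\|Qz\|^2\lesssim\frac{\|Q\theta\|^2/N+\rho/N^2}{\gamma^2}\le(\epsilon+N^{-2})\min(1/\gamma,N)\le(\epsilon+N^{-2})\frac s\beta.$$
For $\epsilon$ small relative to $\beta$ and $N$ large, we obtain $\|Qz\|^2\le s/16$.

Write $z=\widehat\Lambda\xi+Qz$. Every block has a leader with $|(Qz)_i|\le1/4$. Since $|z_i|\le1$, Step 1 gives $\|\xi\|_\infty\le5/3$. Thus $|\widehat\lambda_i'\xi|<1/2$ for every non-leader. If such a series has $\theta_i\ne0$, then $|z_i|=1$ and so $|(Qz)_i|>1/2$. There are at most $s/4$ of these series. Hence $\theta$ has at most $(r+1)s$ nonzero entries.

**Step 3: a small support forces a large error.** By the bound on the rows of $P$,
$$\|P'\theta\|^2\le C_1(r+1)\frac sN\|\theta\|^2.$$
Choose $\beta=1/\{4C_1(r+1)\}$, so that $C_1(r+1)s/N\le1/2$ for large $N$. Since $\|P'\theta\|\ge m/2$ and $s\le2/\gamma$,
$$\|Q\theta\|^2=\|\theta\|^2-\|P'\theta\|^2\ge\frac{N\|P'\theta\|^2}{2C_1(r+1)s}\gtrsim N\gamma\ge N\rho.$$
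For small $\epsilon$, this contradicts the supposition of Step 2. Therefore $\|Q\theta\|^2\gtrsim N\rho$.

**Step 4: the three bounds.** The residual of the regression of $\widetilde F$ on $\widehat F$ is (A7). Its mean square is at least a constant times $\mu_N\|Q\theta\|^2\gtrsim\rho$. This is the first bound.

Let $\zeta$ be the first column of $\Pi_F^\perp\widetilde F$. The second bound follows from
$$\frac{\|\zeta\|^2}T\gtrsim\frac{\|\Pi_F^\perp e\theta_1\|^2}{NT}\gtrsim\frac{\|\theta_1\|^2}N\gtrsim\frac1N+\rho\gtrsim\frac1N+\gamma.$$

For the third, condition on $F$. If $O$ is orthogonal and $OF=F$, then replacing $e$ by $Oe$ preserves the law of $e$, leaves $S$ unchanged, and sends $\zeta$ to $O\zeta$. Hence $\zeta/\|\zeta\|$ is distributed as $\Pi_F^\perp y/\|\Pi_F^\perp y\|$, where $y\sim\mathcal N(0,I_T)$. Here $\|\Pi_Fy\|=O_P(1)$ and $\|\Pi_F^\perp y\|^2=T(1+o_P(1))$.

W.p.a.1, each orthant of $\mathbb R^r$ contains at least $T/2^{r+1}$ of the $F_t$. The maximum of $y_t$ over the corresponding dates is $(1+o_P(1))\sqrt{2\log T}$. So w.p.a.1 each orthant contains some $F_t$ with $\zeta_t\ge\|\zeta\|\sqrt{\log T/T}$.

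For any $H_0$, the first coordinate of $\widetilde F_t-H_0F_t$ equals $\zeta_t+F_t'h$ for some $h\in\mathbb R^r$. Choosing an orthant on which $F_t'h\ge0$ completes the proof. □

## C Proofs of Theorems 3 and 4

### Preliminary results and notations

Assumption 2 holds in both theorems. Consider samples that satisfy $\mathcal E$, the bounds on $F'F/T$ in Assumption 1, and $d_N+\kappa_2\ge c_1$. By (A1) and (A2),
$$x'Wx+\nu\|x\|^2\lesssim x'Kx\quad\text{for all }x. \tag{C1}$$
Thus (A4) has a unique minimizer $\theta(a)$. Define
$$G(a)=\Pi_F^\perp e\,\theta(a)/\sqrt N\in\mathbb R^T.$$
The $j$th coordinate of $\widetilde F_t-HF_t$ is $G_t(a_j)/(\theta_j'W\theta_j)^{1/2}$. By Proposition 2(i), it suffices to bound $G_t(a_j)$ for the columns $a_j$ of $A$.

Let $n_t$ be the norm of the $t$th row of $\Pi_F^\perp e$. Then $n_t\lesssim\|e_t\|+\|F_t\|\|e\|/\sqrt T$. Since $\Pi_F^\perp e=\Pi_F^\perp X$, every vector $h$ satisfies
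$$\frac{(\Pi_F^\perp eh)_t^2}N\lesssim\min\Big\{T\,h'Kh,\ \frac{n_t^2}N\|h\|^2\Big\}. \tag{C2}$$

Both proofs first treat a nonrandom $a$. They then use Proposition 2(iii), which places the random columns of $A$ near the $r$-dimensional set $\mathcal B$, the unit ball of the column space of $\Lambda$.

### Proof of Theorem 3

Here $\alpha\lesssim\nu$, $1-\tau\gtrsim\nu$ and $n_t^2=O_P(N)$. In Steps 1 to 3, fix a nonrandom sequence of vectors $a$ with $\|a\|\le1$.

**Step 1: a circular sample.** Let $[j]\in\{1,\dots,T\}$ be congruent to $j$ modulo $T$. Define $Z_s^\circ=\sum_l\Psi_l\varepsilon_{[s-l]}$, and mark all quantities computed from this sample with $\circ$. For $1\le s\le T$,
$$Z_s^\circ-Z_s=\sum_{l\ge s}\Psi_l(\varepsilon_{[s-l]}-\varepsilon_{s-l}). \tag{C3}$$
Put $\psi_s=\sum_{l\ge s}\|\Psi_l\|$, so that $\sum_{s\ge1}\psi_s\lesssim1$. Let $\Delta=X^\circ-X$, with rows $\Delta_s'$. By Minkowski's inequality,
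$$E\|F_s^\circ-F_s\|^2\lesssim\psi_s^2,\qquad E\|e_s^\circ-e_s\|^2+E\|\Delta_s\|^2\lesssim N\psi_s^2. \tag{C4}$$
Hence $\|F^\circ-F\|=O_P(1)$ and $\|e^\circ\|^2=o_P(NT)$, and the event $\Omega=\{\mu_1^\circ\le1/m\}$ holds w.p.a.1. On $\Omega$, Proposition 1(i) and $K^\circ\succeq(1-\tau)I$ give
$$\|\theta^\circ\|+\|v^\circ\|\lesssim1,\qquad v^{\circ\prime}W^\circ v^\circ\lesssim\nu.$$

**Step 2: consequences of circular symmetry.** A cyclic shift of $(\varepsilon_1,\dots,\varepsilon_T)$ preserves its law and shifts the rows of $X^\circ$ cyclically. It leaves $W^\circ$, $\Omega$, $\theta^\circ$ and $v^\circ$ unchanged. Therefore, for each $s$,
$$E[(X_s^{\circ\prime}v^\circ)^2\mathbf 1_\Omega]=N\,E[v^{\circ\prime}W^\circ v^\circ\mathbf 1_\Omega]\lesssim N\nu. \tag{C5}$$
Let $q$ be $\theta^\circ\mathbf 1_\Omega$ or $v^\circ\mathbf 1_\Omega$, and let $\Psi$ be a nonrandom matrix. For $1\le j\le T$, the same symmetry gives
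$$E(q'\Psi\varepsilon_j)^2=E\Big[q'\Psi\Big(\frac1T\sum_{s=1}^T\varepsilon_s\varepsilon_s'\Big)\Psi'q\Big]\lesssim\|\Psi\|^2\Big(1+\frac N{\sqrt T}\Big). \tag{C6}$$
The inequality uses $E\|T^{-1}\sum_s\varepsilon_s\varepsilon_s'-I\|_F^2\lesssim N^2/T$. The same bound holds for $j\le0$, because $\varepsilon_j$ is then independent of $q$.

Apply (C6) term by term to the series defining $e_t$ and to (C3). We obtain
$$e_t'\theta^\circ=o_P(\sqrt N),\qquad\|(e^\circ-e)v^\circ\|^2=o_P(N).$$
Also $|(\Pi_Fe\theta^\circ)_t|\lesssim\|F_t\|\|e\|/\sqrt T=o_P(\sqrt N)$. Hence
$$(\Pi_F^\perp e\theta^\circ)_t/\sqrt N=o_P(1). \tag{C7}$$

**Step 3: return to the observed sample.** Let $h=\theta^\circ-\theta(a)$. Apply Proposition 1(iii) with $(X^\circ,X)$ in place of $(X,X_*)$:
$$NT\,h'Kh\le\|Xh\|\,\|\Delta v^\circ\|+\|h\|\sum_s\|\Delta_s\|\,|X_s^{\circ\prime}v^\circ|.$$
The sum is $O_P(N\sqrt\nu)$ by (C4), (C5) and the Cauchy–Schwarz inequality. By (C1), $\|Xh\|^2\lesssim NT\,h'Kh$ and $\|h\|^2\lesssim h'Kh/\nu$. It follows that
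$$T\,h'Kh\lesssim\|\Delta v^\circ\|^2/N+O_P(1/T).$$
Now $\Delta v^\circ=(F^\circ-F)\Lambda'v^\circ+(e^\circ-e)v^\circ$, and w.p.a.1
$$\|\Lambda'v^\circ\|^2\lesssim(\|X^\circ v^\circ\|^2+\|e^\circ v^\circ\|^2)/T\lesssim N\nu+o_P(N).$$
Thus $T\,h'Kh=O_P(\nu)+o_P(1)$. By (C1) and (C2),
$$(\Pi_F^\perp eh)_t^2/N=\min\{1,1/(T\nu)\}\,\{O_P(\nu)+o_P(1)\}=o_P(1).$$
Together with (C7), this proves $G_t(a)=o_P(1)$.

**Step 4: the random columns of $A$.** For $a$ and $a_*$ in the unit ball of $\mathbb R^N$, Proposition 1(ii) and $\alpha\lesssim\nu$ give $\|\theta(a)-\theta(a_*)\|\lesssim\|a-a_*\|^{1/2}$. By (C2), uniformly in $a$ and $a_*$,
$$|G_t(a)-G_t(a_*)|\le O_P(1)\,\|a-a_*\|^{1/2}.$$
Fix $\epsilon\in(0,1)$ and a nonrandom $\epsilon$-net of $\mathcal B$ with at most $(3/\epsilon)^r$ points. By Step 3, the maximum of $|G_t|$ over the net is $o_P(1)$. By Proposition 2(iii), each $a_j$ is within $\epsilon+o_P(1)$ of the net. Hence $|G_t(a_j)|\le o_P(1)+O_P(1)\sqrt\epsilon$, where the $O_P(1)$ term does not depend on $\epsilon$. Letting $\epsilon\to0$ completes the proof. □

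### Proof of Theorem 4

Put $\delta=1+N/T$ and $\phi=\gamma+1/N$, so that $\nu+\alpha=N\nu\phi$.

For unit vectors $x$ and $y$, the function $x'ey$ is centered and $1$-Lipschitz. Assumption 4 and a union bound over $1/4$-nets of the two unit spheres give $\|e\|^2\le C_2T\delta$ w.p.a.1, for a constant $C_2$. Assumption 4 also gives $E\|Z_t\|\lesssim\sqrt N$, and then $\max_t\|Z_t\|^2=O_P(N+\log T)$.

Let $\mathcal G$ be the set of arrays $Z$ that satisfy $\|e\|^2\le C_2T\delta$ and the conditions preceding (C1). Then $\mathcal G=-\mathcal G$, and $Z\in\mathcal G$ w.p.a.1.

**Step 1: a Lipschitz bound.** On $\mathcal G$, the identity $F\Lambda'x=Xx-ex$ and (C1) give
$$\|\Lambda'x\|^2+\|x\|^2\lesssim N\,x'Wx+\delta\|x\|^2\lesssim(N+\delta/\nu)\,x'Kx. \tag{C8}$$
Similarly,
$$\frac{\|\Pi_F^\perp ex\|^2}N\lesssim T\min\Big\{x'Wx,\ \frac\delta N\|x\|^2\Big\}\lesssim\frac{T\delta}{N\nu+\delta}\,x'Kx. \tag{C9}$$
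Fix $a$ with $\|a\|\le1$. Proposition 1(i) gives $v'Kv\lesssim N\nu\phi$ and $\|\theta\|^2\lesssim1+\alpha/\nu=N\phi$.

Take $Z,Z_*\in\mathcal G$, and let $\eta=\|Z-Z_*\|_F$, $\Delta=X-X_*$ and $h=\theta-\theta_*$. Every $x$ satisfies $\|\Delta x\|^2\le\eta^2(\|\Lambda'x\|^2+\|x\|^2)$. In Proposition 1(iii), apply (C8) to $v$ at $Z$ and to $h$ at $Z_*$. This gives
$$NT\,h'K_*h\lesssim\eta\sqrt{NT(N+\delta/\nu)}\,\sqrt{h'K_*h}\,\sqrt{v'Kv},$$
and hence
$$h'K_*h\lesssim\eta^2(N\nu+\delta)\phi/T.$$
By (C9), $\|\Pi_{F_*}^\perp e_*h\|^2/N\lesssim\eta^2\delta\phi$.

Moreover, $\|\Pi_F-\Pi_{F_*}\|\le\|\Pi_{F_*}^\perp\Pi_F\|+\|\Pi_F^\perp\Pi_{F_*}\|\lesssim\eta/\sqrt T$. Therefore $\|\Pi_F^\perp e-\Pi_{F_*}^\perp e_*\|\lesssim\eta\sqrt\delta$. Combining these bounds,
$$\|G(a)-G_*(a)\|\le\frac{\|\Pi_{F_*}^\perp e_*h\|+\|\Pi_F^\perp e-\Pi_{F_*}^\perp e_*\|\,\|\theta\|}{\sqrt N}\lesssim\eta\sqrt{\delta\phi}.$$

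**Step 2: concentration.** As a function of $Z\in\mathcal G$, $G_t(a)$ is Lipschitz with constant $\lesssim\sqrt{\delta\phi}$. It is also odd, since $\theta(a)$ and $\Pi_F^\perp$ are even. Extend it to all arrays with the same Lipschitz constant (McShane's extension), and take the odd part. The resulting function agrees with $G_t(a)$ on $\mathcal G$, satisfies the same Lipschitz bound, and has mean zero by symmetry.

Let $\mathcal N$ be a nonrandom $(1/T)$-net of $\mathcal B$ with at most $(3T)^r$ points. Assumption 4 and a union bound give
$$\max_{t\le T}\max_{a\in\mathcal N}G_t(a)^2=O_P(\delta\phi\log T). \tag{C10}$$

**Step 3: the random columns of $A$.** Let $a$ be a column of $A$ and $a_0=\Pi_\Lambda a$. Choose $a_1\in\mathcal N$ within $1/T$ of $a_0$. Proposition 1(ii) and (C2) give
$$\max_t|G_t(a_0)-G_t(a_1)|^2\lesssim1/T\le\delta\phi.$$
Now let $h=\theta(a)-\theta(a_0)$. Since $X(a-a_0)=e(a-a_0)$, Propositions 1(ii) and 2(iii) give $h'Kh\lesssim(\delta/N)^2$. There are two cases.

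- If $N\ge T$, then $\delta/N\le2/T$. The first bound in (C2) gives $\max_t|G_t(a)-G_t(a_0)|^2\lesssim\delta/N\le\delta\phi$.
- If $N<T$, then $\delta\le2$ and $n_t\lesssim\|Z_t\|$, and (C1) gives $\|h\|^2\lesssim1/N$. The second bound in (C2) gives $\max_t|G_t(a)-G_t(a_0)|^2=O_P((N+\log T)/N^2)=O_P(\phi\log T)$.

In both cases, (C10) yields $\max_tG_t(a)^2=O_P(\delta\phi\log T)$. □
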